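\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}

\title{Overfitting in Zero-shot Compression-based Denoising:\\ The trade-off between decoder size and retained noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-shot denoiser of Zafari, Chen and Jalali trains a compression network on all overlapping patches of one noisy image, and counts on the entropy term of its loss to prevent overfitting. We ask how much noise this loss lets through when the decoder can hold $b$ nats per pixel. For every stationary ergodic image under Gaussian noise, we determine the asymptotically optimal training loss and the patch error of every learner that attains it. The formula is exact outside an explicit window of parameters, which is empty for large patches. It shows that nothing beats a mixture of two strategies: compressing each patch with a fixed code, and storing part of the image in the decoder while using the latent as a pointer. Above a sharp patch size, the retained noise grows linearly from $b=0$, and averaging overlapping patches cannot remove it. For unlimited decoders we prove a finite-sample law valid for every image. A patch of $K$ pixels is copied, noise included, if it has fewer than about $e^{K/2}$ look-alikes in the clean image. Otherwise it is denoised with twice the error of an oracle.
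\end{abstract}

\section{Introduction}

\paragraph{Background and motivation} Let $y=x+z$, where $x\in[0,1]^n$ is a square image and $z$ is white Gaussian noise of variance $\sigma^2$. Let $y_1,\dots,y_N$ be all the $k\times k$ patches of $y$, and put $K=k^2$. The Zero-Shot Neural Compression Denoiser (ZS-NCD) \cite{zcj} learns a decoder $g$, an entropy model $q$, and an encoder that gives patch $i$ a discrete latent $M_i$. It minimizes the average of the costs
\begin{equation}\label{eq:cost}
\ell_i=\frac1\lambda\|y_i-g(M_i)\|^2+\log\frac1{q(M_i)} .
\end{equation}
Its output $\hat x$ averages, at each pixel, the decoded patches that cover it. All logarithms here are natural.

The method needs no early stopping in practice, and \cite{zcj} attributes this to the second term of \eqref{eq:cost}. One experiment there enlarges the network sixfold and sees no overfitting. The theory in \cite{zcj} concerns codes fixed in advance, so it does not address this explanation.

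\paragraph{From entropy constraints to pointers} The loss charges for the latent but not for the decoder. A decoder can therefore hold a compressed copy of the noisy image, and the latent can say where to look. This costs only $\log N$ nats per patch. Since the patches overlap, each stored pixel serves $K$ training examples. This raises the question we study: \emph{if the decoder can hold $b$ nats per pixel, how low can the loss go, and how much noise is kept at the optimum?}

Overlap makes this question different from its analogue for independent samples. With disjoint patches, a decoder can store its codewords as an unordered set and save about $\log N$ nats on each. Overlapping patches reveal their own order, which suggests that this saving disappears. However, lossy reconstructions need not agree on their overlaps, so they cannot simply be glued together. Our lower bound avoids gluing by cutting each patch into convex sectors.

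\paragraph{Paper contributions}
\begin{itemize}
\item \textbf{The optimal loss at each decoder size.} Theorem~\ref{thm:1} gives it in closed form for every stationary ergodic image. It covers all $b$ when $K\ge 6.6\log N$, and all but an explicit window of parameters otherwise.
\item \textbf{The retained noise.} Corollary~\ref{cor:1} gives the exact patch error of every optimal learner, and shows that the overfitting survives aggregation.
\item \textbf{A patch-by-patch law.} For an arbitrary image and an unlimited decoder, Theorem~\ref{thm:2} identifies the copied patches and gives the error on the others. This is a finite-sample guarantee for a learned zero-shot code, a direction left open in \cite{zcj}.
\end{itemize}

\section{Related work}

\paragraph{Compression-based denoising} Denoising by lossy compression goes back to Natarajan \cite{nat}. Donoho \cite{don} found, for particular sources, that ideal compression acts like posterior sampling and has twice the Bayes squared error. Weissman and Ordentlich \cite{wo} extended the sampling property to ergodic sources. Song, \"Ozg\"ur and Weissman \cite{sow} obtained the exact asymptotic loss for mixing finite-alphabet sources and discrete memoryless channels. The finite-sample bounds of \cite{zcj} and the framework of \cite{nnb} use a given codebook. In all these analyses, the decoder is independent of the noise it must remove.

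\paragraph{Memorization} It is known that $N$ samples cap the useful rate of an autoencoder at $\log N$, and that unrestricted decoders can memorize \cite{hj,rv,lhb}. Ornstein and Weiss \cite{ow} showed that $\log N$ sets the block size up to which one sample path reveals a process. Lemma~\ref{lem:3} is a lossy relative of their entropy argument. Transitions at dimension of order $\log N$ also occur for kernel density estimates \cite{bm} and patch-based diffusion models \cite{hkg}, and \cite{bpmd} studies the model size at which diffusion models memorize. Information-theoretic generalization arguments \cite{xr} limit the gain in training loss by the information held in the model. Here they allow one nat of gain per stored nat. We find the exact exchange rate, which is smaller.

\paragraph{Overlap and recurrence} That overlapping fragments determine their order is the basis of shotgun sequencing \cite{mbt}. Patch recurrence underlies non-local means \cite{bcm} and internal image priors \cite{zi}. We know of no earlier determination of the trade-off between decoder size, latent rate and distortion on overlapping patches.

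\section{Zero-shot compression with a finite decoder: Theoretical foundations}

\paragraph{Codes and learners} A \emph{code} $\theta=(g,q)$ consists of codewords $g(1),g(2),\ldots\in\R^K$ and weights $q(m)\ge0$ with $\sum_m q(m)\le1$. A \emph{learner} is a measurable, possibly randomized, map from $y$ to a code $\theta$ and latents $M_1,\dots,M_N$. Let $J$ be a uniform patch index, independent of everything else, and write
\[
X=x_J,\quad Y=y_J,\quad Z=Y-X,\quad M=M_J,\quad \hat X=g(M),\quad \ell=\ell_J .
\]
Thus $\E\ell/K$ is the expected training loss per pixel. Our results use $\lambda=2\sigma^2$, which makes the first term of \eqref{eq:cost} the negative log-likelihood up to a constant.

\paragraph{Image model and decoder size} In this section $x$ is a window of a stationary ergodic field on $\mathbb Z^2$, and
\[
K\to\infty,\qquad \frac{\log N}{K}\to r\in(0,\infty),\qquad \bar I=\lim\frac1K I(X;Y).
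\]
So $r$ is the price per pixel of a pointer. The best code fixed in advance has loss $\bar I+\frac12$.

A learner has \emph{size} $b\in[0,\infty)$ if $\theta$ is discrete and $H(\theta)\le(b+o(1))N$. This holds for any decoder and entropy model whose weights fit in $bN$ nats. The encoder is not charged, since the cheapest latent can be computed from $\theta$.

\paragraph{Theoretical analysis} For $r<\bar I+\frac12$, let $\beta_c>\bar I$ be the unique solution of
\begin{equation}\label{eq:crit}
r+\left(\beta_c+\tfrac12\right)e^{-2(\beta_c-\bar I)}=\bar I+\tfrac12,
\end{equation}
and set $\beta=\max\{b,\beta_c\}$ and $\kappa=e^{-2(\beta-\bar I)}$. With $r_0=\frac12(1-\log2)\approx0.153$, consider the condition
\begin{equation}\tag{H}
\min\{r,\bar I\}<r_0\qquad\text{or}\qquad \beta\notin\left[\bar I+\tfrac12\log2,\ 2r+\log2-\tfrac12\right].
\end{equation}

\begin{theorem}\label{thm:1}
If $r>\bar I+\frac12$, let $F=\bar I+\frac12$. If $r<\bar I+\frac12$, assume {\rm(H)} and let
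\begin{equation}\label{eq:F}
F=\frac b\beta\left(r+\frac\kappa2\right)+\left(1-\frac b\beta\right)\left(\bar I+\frac12\right).
\end{equation}
Then every learner of size $b$ satisfies $\liminf\E\ell/K\ge F$, and some learner of size $b$ has $\E\ell/K\to F$.
\end{theorem}

The proofs are in Appendix~\ref{app}. The learner behind \eqref{eq:F} stores a fraction $b/\beta$ of the image at rate $\beta$ and distortion $\kappa\sigma^2$. It points to the patches there and compresses the others with a fixed code. As $b$ grows to $\beta_c$, the stored region grows at constant fidelity. Beyond $\beta_c$, the whole image is stored with increasing fidelity.

The next result applies to every optimal learner, however it is built. Let $\mmse=\lim\frac1K\E\|X-\E[X|Y]\|^2$. For images, let $\|\cdot\|_w^2$ be the mean square over pixels, with weights proportional to the number of covering patches. This weighting only discounts a boundary strip.

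\begin{corollary}[Retained noise]\label{cor:1}
In the setting of Theorem~\ref{thm:1}, let $\nu=0$ if $r>\bar I+\frac12$, and $\nu=(1-\kappa)b/\beta$ otherwise. Suppose $\bar I$ is differentiable in the noise level at $\sigma$, as it is for all but countably many $\sigma$. Then every learner of size $b$ with $\E\ell/K\to F$ satisfies
\[
\frac1K\E\|Y-\hat X\|^2\to(1-\nu)\sigma^2,\qquad
\frac1K\E\|\hat X-X\|^2\to\nu\sigma^2+2(1-\nu)\,\mmse .
\]
Its aggregated output satisfies
\[
\mmse+\nu^2(\sigma^2-\mmse)-o(1)\le\E\|\hat x-x\|_w^2\le\nu\sigma^2+2(1-\nu)\,\mmse+o(1).
\]
\end{corollary}

Thus the entropy term prevents overfitting at every decoder size when $K(\bar I+\frac12)<\log N$. For larger patches, $\nu$ grows linearly from $b=0$ and then approaches $1$ exponentially.

To illustrate the limit formula, take a $256\times256$ image with $8\times8$ patches, so that $r\approx0.17$, and suppose $\bar I=0.25$. Then $\nu\approx0.45$ at $b=0.55$, and $\nu\approx0.97$ at $b=2$. The two networks in \cite{zcj} have about $6$ and $35$ weights per pixel of such an image. This suggests that their robustness comes from architecture or optimization, and not from the loss alone.

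\begin{remark}
Suppose $r<\bar I+\frac12$ and {\rm(H)} holds at $b=0$. If the decoder is penalized by minimizing $\E\ell/K+\mu H(\theta)/N$, the critical weight is $\kappa_c=e^{-2(\beta_c-\bar I)}$. Above it the optimum has size $0$, by \eqref{eq:lower} below with $\kappa=\kappa_c$. Below it, storing the image beats every fixed code, by \eqref{eq:crit}.
\end{remark}

\begin{remark}
When {\rm(H)} fails, we do not determine the optimum. The proof places it between $F-\kappa(2r+\log2-\frac12-\beta)$ and $F$.
\end{remark}

\section{Zero-shot compression of an individual image}

Real images mix repetitive regions with unique ones. We now drop the source model and the limit on the decoder, and ask which patches are memorized. For a fixed $x$, define
\[
\rho=\#\{j:\|Y-x_j\|\le\|Y-X\|\},\qquad
m(Y)=\frac{\sum_j x_j\,e^{-\|Y-x_j\|^2/2\sigma^2}}{\sum_j e^{-\|Y-x_j\|^2/2\sigma^2}} .
\]
The \emph{recurrence} $\rho$ counts the clean patches that explain $Y$ at least as well as the true one. The estimate $m(Y)=\E[X|Y]$ is the best patch denoiser for an oracle that knows all the clean patches but not $J$.

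\begin{theorem}\label{thm:2}
Let $x\in[0,1]^n$ be arbitrary, $k\ge2$ and $\lambda=2\sigma^2$. Suppose the learner's average cost $\frac1N\sum_i\ell_i$ is within $\gamma\ge0$ of the infimum over all codes and latents. Put $\varepsilon=((\gamma+\log K)/\sqrt K)^{1/6}$. There is a constant $C$, depending only on $\sigma$, such that the following holds with probability at least $1-C\varepsilon$.
\begin{enumerate}
\item[(a)] If $\lambda\log\rho<\|Z\|^2$, then $\|\hat X-Y\|^2\le C\varepsilon K$.
\item[(b)] If $\lambda\log\rho\ge\|Z\|^2$, then
\[
\big|\|\hat X-Y\|^2-K\sigma^2\big|\le C\varepsilon K\quad\text{and}\quad\big|\|\hat X-X\|^2-2\|m(Y)-X\|^2\big|\le C\varepsilon K .
\]
\end{enumerate}
\end{theorem}

The threshold has a simple reading. Naming the exact location, instead of any one of the $\rho$ look-alikes, costs $\log\rho$ extra nats. It saves $\|Z\|^2/\lambda\approx K/2$ nats of distortion. So a patch must recur about $e^{K/2}$ times before the loss prefers to denoise it. The theorem assumes no relation between $N$ and $K$, and is informative whenever the optimization error is $o(\sqrt K)$. Its constants are too large to be useful for $8\times8$ patches.

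\section{Conclusions}

Against memorization, the entropy term of ZS-NCD amounts to a fee of $\log N$ nats per patch. When that fee is worth paying, the decoder size determines how much noise an optimal learner keeps. Our results concern optima over all codes of a given size, under Gaussian noise with $\lambda=2\sigma^2$. They do not describe a particular architecture trained by gradient descent. Removing (H), and treating larger $\lambda$ and Poisson noise, remain open.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

Write $d(u,c)=\|u-c\|^2/\lambda$. The first lemma is a version of the standard waiting-time code; see \cite{kon}.

\begin{lemma}\label{lem:1}
Let $\lambda>0$, let $Q$ be a law on $\R^K$, and put $s(u)=-\log\int e^{-d(u,c)}Q(dc)$. There is a random code under which the least cost of each $u\in\R^K$ has expectation at most $s(u)+3\log(1+s(u))+3$.
\end{lemma}

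Lemmas~\ref{lem:2} and~\ref{lem:3} use the setting of Theorem~\ref{thm:1}, except that $\theta$ and the $M_i$ may have any joint law with the image. Let $h_l$ be the differential entropy per pixel of an $l\times l$ block of $y$. By subadditivity,
\[
\bar h:=\lim_l h_l=\inf_l h_l=\bar I+\tfrac12\log(2\pi e\sigma^2).
\]
A set of pixels is \emph{convex} if it contains every pixel in its convex hull.

\begin{lemma}\label{lem:2}
Let $U$ be discrete with $H(U)\le(b+o(1))N$, and let $J$ be independent of $(y,U)$. For sets $A\subset B$ of pixels of the patch, with $A$ convex or empty,
\[
h(Y_{B\setminus A}\mid Y_A,U)\ge|B\setminus A|\,(\bar h-b)-o(K).
\]
\end{lemma}

Fix a point within distance $1/4$ of the centre of the patch, from which all pixels are seen in different directions. Order the pixels cyclically by direction, and cut this order into $k$ \emph{cells} of $k$ pixels. A \emph{$t$-sector}, for $0<t\le\frac12$, is a union of $\lfloor tk\rfloor-1$ consecutive cells. There are $k$ such sectors.

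Sectors are convex. Indeed, at most $k$ pixels lie within $1/4$ of any line. By central symmetry, every closed half-plane bounded by a line through our point therefore holds at least $(K-k)/2$ pixels. A sector has fewer, so it spans an angle less than $\pi$.

Let $T_j$ be one plus the integer part of the squared norm of $Y-\hat X$ on cell $j$. Define the \emph{apparent rate} of the cell as
\[
\xi_j=\bar h-\tfrac12\log(2\pi e\,T_j/k),
\]
and let $\xi_A$ be its average over the cells of $A$. A ball of radius $\sqrt{T_j}$ in $\R^k$ has volume at most $(2\pi eT_j/k)^{k/2}=e^{k(\bar h-\xi_j)}$.

\begin{lemma}\label{lem:3}
Suppose $\E\|Y-\hat X\|^2=O(K)$. If $A$ is the whole patch, or a $t$-sector with $t$ fixed, then
\[
I(M;Y_A\mid\theta)\ge\E\min\{|A|\xi_A,\ \log N\}-o(K),
\]
uniformly in the choice of sector.
\end{lemma}

The last lemma uses the setting of Theorem~\ref{thm:2}, rescaled to unit noise variance, so that $\lambda=2$ and clean pixels lie in $[0,1/\sigma]$. Let $s$ be as in Lemma~\ref{lem:1}, with $Q$ the empirical law of the clean patches. Then $Y$ has density $p=(2\pi)^{-K/2}e^{-s}$.

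Let $\zeta$ be an independent standard Gaussian vector in $\R^{2K}$. Let $\P_c$ be the law of $(J,Y,\zeta)$ reweighted by $e^{s(Y)-d(Y,c)}$. Under $\P_c$ we have $Y\sim\mathcal N(c,I)$, and the law of $(J,\zeta)$ given $Y$ is unchanged.

Let $\mathcal G$ be a $K^{-2}$-net of the ball of radius $K$, with $\log|\mathcal G|\le CK\log K$. Obtain $c^\circ\in\mathcal G$ by projecting $c$ onto the ball and rounding. Then $d(u,c^\circ)\le d(u,c)+1$ whenever $\|u\|\le K$.

\begin{lemma}\label{lem:4}
Let $v\ge0$, and for $c\in\mathcal G$ let $E_c$ be an event for $(J,Y,\zeta)$ with $\P_c(E_c)\le e^{-v}$. For every learner,
\[
\P\big(Nq(M)\ge K^4,\ \ \ell\le s(Y)+v-5\log K,\ \ E_{\hat X^\circ}\text{ occurs}\big)\le C/K .
\]
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:1}}
\begin{proof}
Draw the codewords independently from $Q$, and take $q(m)=1/(2m(1+\log m)^2)$, which sums to at most $1$. Fix $u$, and put $\pi(a)=Q\{c:d(u,c)\le a\}$. Then $e^{-s}=\int_0^\infty e^{-a}\pi(a)\,da$, and the range $a>s+1$ contributes at most $e^{-s-1}$. Hence some $a\in[0,s+1]$ has
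\[
a+\log(1/\pi(a))\le s+\log(2(1+s)).
\]
The first index $m$ with $d(u,g(m))\le a$ has mean $1/\pi(a)$. By Jensen's inequality its expected cost is at most $s+\log(4(1+s))+2\log(2(1+s))$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:2}}
\begin{proof}
List $B\setminus A$ by increasing distance from the convex hull of $A$, breaking ties lexicographically. If $A$ is empty, use the lexicographic order. Let $u$ be a listed pixel, and let $S$ consist of $A$ and the pixels listed before $u$. The distance function is convex, so a convex combination of points of $S$ equal to $u$ could use only points tied with $u$. These all precede $u$ lexicographically. Hence $u$ lies outside the convex hull of $S$.

Choose a linear functional, injective on $\mathbb Z^2$, that is larger at $u$ than on $S$. Order the pixels $y(v)$ of the whole image by it. Conditioning on $J$, and then on all earlier pixels, gives
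\[
h(Y_u\mid Y_S,U)\ge\frac1N\sum_v\Big[h\big(y(v)\mid\text{earlier}\big)-I\big(y(v);U\mid\text{earlier}\big)\Big].
\]
Here $v$ runs over the $N$ pixels that occupy position $u$ in some patch. Because the patches overlap, these are all but $n-N=o(N)$ pixels. By the chain rule, the information terms sum to at most $H(U)$, and the entropy terms sum to at least $n\bar h-(n-N)h_1$. So $h(Y_u\mid Y_S,U)\ge\bar h-b-o(1)$, uniformly. Sum over $u$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:3}}
\begin{proof}
Let $\iota=\log[\P(M\mid\theta,Y_A)/\P(M\mid\theta)]$. Then $\E\iota=I(M;Y_A\mid\theta)$ and $\P(\iota\le-v)\le e^{-v}$. Since $\log N=O(K)$, it suffices to show, for each $\eta>0$ and each sequence of sets $A$, that
\[
\P\big(\iota<\min\{|A|\xi_A,\log N\}-3\eta K\big)\to0 .
\]
Suppose not. Round $\iota$ up to a multiple of $\eta K$, and apply the pigeonhole principle and Markov's inequality. Along a subsequence, we obtain a constant $\delta>0$ and numbers $0\le a\le\log N-2\eta K$ such that
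\[
E=\big\{\iota\le a,\ \ |A|\xi_A\ge a+2\eta K,\ \ \|Y_A\|\le K,\ \ \|Y_A-\hat X_A\|\le K\big\}
\]
has probability at least $2\delta$. We will build a variable of entropy $o(N)$ that describes $Y_A$ too well.

The event $E$ is determined by $(\theta,Y_A,M)$. With probability at least $\delta$ we have $\P(E\mid\theta,Y_A)\ge\delta$. In that case, since $\iota\le a$ on $E$, a fresh latent drawn from $\P(M=\cdot\mid\theta)$ satisfies $E$ with probability at least $\delta e^{-a}$. Draw $\lceil Ke^a\rceil$ fresh latents independently. One of them satisfies $E$ with probability at least $\delta-o(1)$.

Let $U$ list their codewords restricted to $A$, with those of norm above $2K$ replaced by $0$, and the others rounded to a $K^{-1}$-net. Then $H(U)=O(e^aK^2\log K)=o(N)$, and $J$ is independent of $(y,U)$.

For each entry of $U$, and each integer vector $(T_j)$ with entries in $[1,K^2+1]$ and $|A|\xi_A\ge a+2\eta K$, take the product over the cells of $A$ of the balls of radii $(1+1/K)\sqrt{T_j}$ around that entry. Let $G$ be the union of these products. Then $\P(Y_A\in G)\ge\delta-o(1)$, and for large $K$,
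\[
\mathrm{vol}(G)\le\lceil Ke^a\rceil\,(K^2+1)^k\,e^{1+|A|\bar h-a-2\eta K}\le e^{|A|\bar h-\eta K}.
\]

Next fix $l$ with $h_l-\bar h<\delta\eta/2$. For each of the $l^2$ grids of $l\times l$ tiles, multiply the true densities of the tiles inside $A$ and of the $O(lk)$ remaining pixels. Let $\psi$ be the average of these $l^2$ densities. By Jensen's inequality, $-\log\psi(Y_A)$ is at most the average of their negative logarithms. The sets $A$ are convex with area of order $K$ and perimeter $O(k)$. So, by the mean ergodic theorem, this average is $|A|h_l+o(K)$ in $L^1$.

Finally, bound the entropy by the cross-entropy against $\frac12\psi+\frac12e^{\eta K-|A|\bar h}1_G$:
\[
h(Y_A\mid U)\le|A|\bar h-\delta\eta K+\tfrac12\delta\eta K+o(K).
\]
This contradicts Lemma~\ref{lem:2}, applied with $b=0$ to the pair $\emptyset\subset A$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:4}}
\begin{proof}
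Give each patch an independent copy $\zeta_i$, with $\zeta=\zeta_J$, and put
\[
w_i(c)=\min\big\{1,\ N^{-1}e^{v+s(y_i)-d(y_i,c)}\,1_{E_c}(i,y_i,\zeta_i)\big\}.
\]
Then $\sum_i\E w_i(c)\le e^v\P_c(E_c)\le1$. Split the patches into $K$ classes of pairwise disjoint ones. Within a class the $w_i(c)$ are independent. Since $e^w\le1+2w$ on $[0,1]$, the exponential of their sum has mean at most $e^2$. Therefore
\[
\E\max_{c\in\mathcal G}\sum_iw_i(c)\le K(\log|\mathcal G|+2)\le CK^3 .
\]
Since $\sum_mq(m)\le1$, this maximum is at least $\sum_iq(M_i)\,w_i(g(M_i)^\circ)$. A patch with $\|y_i\|\le K$ that meets the three conditions of the lemma contributes at least $\min\{K^4,K^5/e\}/N=K^4/N$ to the last sum. So the expected fraction of such patches is at most $C/K$. Also $\P(\|Y\|>K)\le C/K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
For later use, we allow any $\lambda>0$ in the lower bound, and any joint law of $(\theta,M_1,\dots,M_N)$ with the image. Put $\Lambda=\bar h-\frac12\log(\pi\lambda)$, which equals $\bar I+\frac12$ when $\lambda=2\sigma^2$. Define
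\[
D(\xi)=\frac{e^{2(\bar h-\xi)}}{2\pi e},\qquad
L(\kappa)=\min_{\xi\in\R}\Big\{\kappa\xi+\frac{D(\xi)}\lambda\Big\}=\kappa\Lambda+\frac\kappa2\log\frac1\kappa .
\]
The minimizer is $\xi=L'(\kappa)=\Lambda-\frac12+\frac12\log\frac1\kappa$, and there $D(\xi)/\lambda=\kappa/2$. With $\kappa_c=e^{-2(\beta_c-\bar I)}$, equation \eqref{eq:crit} reads $r+L(\kappa_c)=L(1)$, and \eqref{eq:F} reads $F=r+L(\kappa)-\kappa b$.

\emph{Step 1: three inequalities.} We may assume $\E\ell=O(K)$. Let $R=\frac1K\E\log\frac1{q(M)}$, so that $KR\ge H(M\mid\theta)\ge I(M;Y\mid\theta)$. Let $A$ be a $t$-sector and $W$ its complement in the patch. A positive integer variable $T$ has entropy at most $\log(e\,\E T)$, so $H(T_1,\dots,T_k)=O(k\log k)$. The volume bound for balls then gives
\[
h(Y_W\mid Y_A,\theta,M)\le h(Y_W-\hat X_W)\le|W|(\bar h-\E\xi_W)+o(K).
\]
Together with Lemma~\ref{lem:2} for $U=\theta$, this yields
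\[
I(M;Y_W\mid Y_A,\theta)\ge|W|(\E\xi_W-b)-o(K).
\]
Add Lemma~\ref{lem:3}. Now choose $A$ uniformly among the $k$ sectors, and write $\xi=\xi_A$. All cells are equally likely to lie in $A$, so $\E\xi_W=\E\xi$. Also $\E|\xi|=O(\log k)$ and $|A|/K=t+O(1/k)$. Hence
\begin{equation}\label{eq:a}
R\ge\E\min\{t\xi,r\}+(1-t)(\E\xi-b)-o(1).
\end{equation}
The apparent rate of the whole patch is the average of $\xi_A$ over sectors. So Lemma~\ref{lem:3} for the whole patch, with concavity of the minimum, gives
\begin{equation}\label{eq:b}
R\ge\E\min\{\xi,r\}-o(1).
\end{equation}
Finally, $T_j/k=D(\xi_j)$ and $D$ is convex, so
\begin{equation}\label{eq:c}
\tfrac1K\E\|Y-\hat X\|^2\ge\E D(\xi)-1/k .
\end{equation}

\emph{Step 2: the lower bound.} By \eqref{eq:b} and \eqref{eq:c}, $\liminf\E\ell/K\ge\min\{\Lambda,r\}$. This settles the case $r>\Lambda$.

Let $r<\Lambda$. Since $L$ increases on $(0,\kappa_c]$ and $\kappa\le\kappa_c<1$, we have $r+L(\kappa)\le L(1)$. We claim that
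\begin{equation}\label{eq:lower}
\liminf\E\ell/K+\kappa b\ge r+L(\kappa).
\end{equation}
If $\kappa\ge\frac12$, take $t=1-\kappa$. Then \eqref{eq:a} reads $R+\kappa b\ge\E\min\{\xi,r+\kappa\xi\}-o(1)$. Adding \eqref{eq:c}, divided by $\lambda$, gives \eqref{eq:lower}.

If $\kappa<\frac12$, take $t=\frac12$, and combine \eqref{eq:a} and \eqref{eq:b} with weights $2\kappa$ and $1-2\kappa$:
\[
R+\kappa b\ge\E\min\{\xi,\ (1-2\kappa)r+2\kappa\xi,\ r+\kappa\xi\}-o(1).
\]
With \eqref{eq:c}, the left side of \eqref{eq:lower} is at least $r+L(\kappa)+\min\{0,\Delta\}$, where
\[
\Delta=L(2\kappa)-L(\kappa)-2\kappa r=\kappa\big(\beta+\tfrac12-\log2-2r\big).
\]
It remains to check that (H) gives $\Delta\ge0$. Note that $\kappa<\frac12$ means $\beta>\bar I+\frac12\log2$, so the second alternative in (H) suffices. If $r<r_0\le\bar I$, the interval in (H) is empty, so that alternative holds. Lastly, let $\bar I<r_0$. From $r\le L(1)-L(\kappa)$ we get
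\[
\Delta/\kappa\ge\varphi(\kappa)-(1-2\kappa)\Lambda,\qquad\varphi(\kappa)=\tfrac12\log\tfrac1{4\kappa}+\kappa\log\tfrac1\kappa .
\]
The function $\varphi$ is convex on $(0,\frac12]$, with $\varphi(\frac12)=0$ and $\varphi'(\frac12)=\log2-2$. Hence $\varphi(\kappa)\ge(1-2\kappa)(\frac12+r_0)$, and $\Delta\ge0$.

\emph{Step 3: achievability.} Let $\lambda=2\sigma^2$. For $\alpha\in\{1,\kappa\}$, apply Lemma~\ref{lem:1} with multiplier $\alpha\lambda$ and with $Q$ the law of $X+\sqrt{1-\alpha}\,Z$. Then $\E s(Y)=h(Y)-\frac K2\log(2\pi\alpha\sigma^2)$. So some fixed code has rate $R_\alpha$ and distortion $D_\alpha$ per pixel with
\[
\alpha R_\alpha+D_\alpha/\lambda\le L(\alpha)+o(1).
\]
The code with $\alpha=1$ has loss at most $\Lambda+o(1)$, which settles the case $r>\Lambda$. For $\alpha=\kappa$, the Gaussian maximum-entropy bound gives $D_\kappa\ge D(R_\kappa)$. Strict convexity then forces $R_\kappa\to\beta$ and $D_\kappa/\lambda\to\kappa/2$.

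Cover a band containing a fraction $b/\beta+o(1)$ of the image by disjoint $k\times k$ tiles, and encode them with the $\kappa$-code. Let $\theta$ contain every patch of the decoded band, each with weight $1/(2N)$, together with the $1$-code at half weight. It is a function of the tile latents, so $H(\theta)\le(b+o(1))N$. Assign to each patch inside the band its own decoded patch, and use the $1$-code elsewhere. Each pixel lies in at most $K$ patches, so the loss is at most \eqref{eq:F} plus $o(1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:1}}
\begin{proof}
Regard $F$ as a function of $\Lambda$, by replacing $\bar I$ with $\Lambda-\frac12$ in its definition and in (H). Since $L'(\kappa_c)=\beta_c>0$, the root $\kappa_c$ is smooth near the given $\Lambda$, with derivative $(1-\kappa_c)/\beta_c$. The hypotheses of Theorem~\ref{thm:1} are open conditions. So Steps 1 and 2 above prove the lower bound $F(\Lambda')$ for all nearby multipliers and noise levels, where $\Lambda'$ is the corresponding value of $\Lambda$.

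If $r>\Lambda$, then $F=\Lambda$. Otherwise $F=\Lambda-\kappa_cb$ for $b\le\beta_c$, and $F=r+\frac12e^{2(\Lambda-b)-1}$ for $b\ge\beta_c$. These two expressions have the same value and derivative at $b=\beta_c$. In all cases $F'(\Lambda)=1-\nu$.

Pass to a subsequence along which the bounded quantities $\frac1K\E\|Y-\hat X\|^2$ and $\frac1K\E\langle Y-\hat X,Z\rangle$ converge, to $V$ and $\Gamma$. Keep $\theta$ and the latents unchanged. Apply the lower bound first with multiplier $\lambda/(1+\epsilon)$, and then to the image $x+(1+\epsilon)z$. For small $\epsilon$ of either sign,
\begin{align*}
F(\Lambda)+\epsilon V/\lambda&\ge F\big(\Lambda+\tfrac12\log(1+\epsilon)\big),\\
F(\Lambda)+(2\epsilon\Gamma+\epsilon^2\sigma^2)/\lambda&\ge F\big(\Lambda+\bar h((1+\epsilon)\sigma)-\bar h(\sigma)\big).
\end{align*}
By the I-MMSE identity \cite{gsv}, $I(X;Y)$ is concave in $\sigma^{-2}$ with derivative $\frac12\E\|X-\E[X|Y]\|^2$. Derivatives of convergent concave functions converge wherever the limit is differentiable. Hence $d\bar h/d\log\sigma=1-\mmse/\sigma^2$. Comparing first-order terms gives
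\[
V=(1-\nu)\sigma^2,\qquad\Gamma=(1-\nu)(\sigma^2-\mmse).
\]
The patch error tends to $\sigma^2+V-2\Gamma$, which is the stated value. The upper bound for $\hat x$ follows by convexity.

For the lower bound, let $x^*=\E[x|y]$. Then $\E\|x^*-x\|_w^2\to\mmse$ and $\E\|y-x^*\|_w^2\to\sigma^2-\mmse$. Aggregation is linear and $\E[z|y]=y-x^*$, so
\[
\E\langle y-\hat x,y-x^*\rangle_w=\E\langle y-\hat x,z\rangle_w\to\Gamma .
\]
Thus $\E\langle\hat x-x^*,y-x^*\rangle_w\to\nu(\sigma^2-\mmse)$. By Cauchy--Schwarz, $\E\|\hat x-x^*\|_w^2\ge\nu^2(\sigma^2-\mmse)-o(1)$. Finally, $\E\|\hat x-x\|_w^2=\E\|\hat x-x^*\|_w^2+\E\|x^*-x\|_w^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
We use the notation of Lemma~\ref{lem:4}, and write $s=s(Y)$ and $m=m(Y)$. We may assume that $\varepsilon$ is small, and hence that $K$ is large. Put
\[
t=\frac{\gamma+\log K}\varepsilon=\varepsilon^5\sqrt K\ge10\log K,\qquad\tau=\frac t{\varepsilon^2K}=\frac{\varepsilon^3}{\sqrt K}.
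\]
We discard finitely many events of probability $O(\varepsilon)$, starting with $\|Z\|>2\sqrt K$. Note that $0\le s\le C(K+\|Z\|^2)$.

\emph{Step 1: the cost of a patch.} Let $u=\min\{s,\log N\}$. Merge the code of Lemma~\ref{lem:1}, at half weight, with the codewords $y_1,\dots,y_N$, each of weight $1/(2N)$. Comparing the learner with this code gives $\E\ell\le\E u+\gamma+C\log K$. On the other hand, Lemma~\ref{lem:4} with $v=0$ and sure events shows that, except with probability $C/K$,
\begin{equation}\label{eq:alt}
Nq(M)<K^4\qquad\text{or}\qquad\ell>s-5\log K .
\end{equation}
Either alternative gives $\ell\ge u-5\log K$. On the exceptional event $u-\ell\le s$, which contributes $O(1)$ to the mean. Hence $\E|\ell-u|\le C(\gamma+\log K)$, and we may assume $\ell\le u+t$.

\emph{Step 2: few patches are borderline.} We have $\nabla s=Y-m=\E[Z|Y]$. So $S=\langle Y,\nabla s\rangle-K$ satisfies $\E|S|\le\E|\langle Y,Z\rangle-K|\le C\sqrt K$. Choose a smooth $\phi$ with $|\phi|\le3t$ and $0\le\phi'\le1$, such that $\phi'=1$ within $2t$ of $\log N$. The divergence of $a\mapsto a\,\phi(s(a))p(a)$ integrates to zero over $\R^K$, which gives
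\[
K\,\E\phi'(s)=\E\big[(\phi(s)-\phi'(s))S\big]\le Ct\sqrt K .
\]
We may therefore assume $|s-\log N|>2t$.

Let $\pi_j=\P(J=j\mid Y)$ and $\rho_j=\#\{i:\pi_i\ge\pi_j\}$. Then $\rho=\rho_J$, $\rho_j\pi_j\le1$, and
\[
\log\rho-\tfrac12\|Z\|^2=\log N-s+\log(\rho_J\pi_J).
\]
When $\|Y\|\le C\sqrt K$, the numbers $\log\pi_j$ lie in $O(K)$ unit intervals. In one interval, consider the indices with $\rho_j\pi_j<K^{-2}$, and let $j^*$ be the least likely of them. Their total mass is at most $e\rho_{j^*}\pi_{j^*}<eK^{-2}$. So we may assume $\rho_J\pi_J\ge K^{-2}$. Case (a) is now the case $s>\log N+2t$, and case (b) is the case $s<\log N-2t$.

\emph{Step 3: case (a).} Here $\ell\le\log N+t<s-5\log K$. By \eqref{eq:alt}, $Nq(M)<K^4$. Thus $\frac12\|Y-\hat X\|^2=\ell+\log q(M)\le t+4\log K\le C\varepsilon K$.

\emph{Step 4: case (b).} Here $\ell\le s+t<\log N-t$. Hence $Nq(M)\ge K^4$ and $\ell\le s+2t-5\log K$, so Lemma~\ref{lem:4} applies with $v=2t$. Also $\|\hat X\|=O(\sqrt K)$, so $\|\hat X-\hat X^\circ\|\le K^{-2}$.

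We perturb the observation slightly in both directions; the side observation is as in stochastic localization \cite{em}. Split $\zeta=(\zeta',\zeta'')$, and define, under the true law,
\[
Y^-=Y+\sqrt\tau\,\zeta',\quad Y^+=\sqrt\tau X+\zeta'',\quad m^-=\E[X|Y^-],\quad m^+=\E[X|Y,Y^+].
\]
Each of $\E\|m^\pm-m\|^2$ is a difference of Bayes risks at two noise variances that differ by at most $\tau$. The losses are $O(K)$, and by Pinsker's inequality the two noise laws are within $C\tau\sqrt K$ in total variation. So $\E\|m^\pm-m\|^2\le C\varepsilon^3K$. We may assume $\|m^\pm-m\|\le\varepsilon\sqrt K$ and $\|\zeta'\|\le2\sqrt K$. Then $G=Y^--m^-$ is within $O(\varepsilon\sqrt K)$ of $Y-m$.

Let $E_c$ be the event that one of the following fails:
\begin{align}
\big|\|Y-c\|-\sqrt K\big|&\le C\sqrt t,\label{eq:i}\\
\big|\langle\zeta'-\sqrt\tau(Y-c),G\rangle\big|&\le C\sqrt t\,\|G\|,\label{eq:ii}\\
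\big|\langle X-m^+,c-m\rangle\big|&\le C\sqrt{t/\tau}\,\|c-m\|.\label{eq:iii}
\end{align}
For large enough $C$ we have $\P_c(E_c)\le e^{-2t}$. For \eqref{eq:i} this is Gaussian concentration. For \eqref{eq:ii}, under $\P_c$ the vector $\zeta'-\sqrt\tau(Y-c)$ is $\mathcal N(0,(1+\tau)I)$ and independent of $Y^-$, and hence of $G$. For \eqref{eq:iii}, condition on $Y$. This fixes $c-m$ and makes $\P_c$ agree with the true law. We have
\[
\sqrt\tau\,(X-m^+)=\E[\zeta''|Y,Y^+]-\zeta'',
\]
and both terms on the right are $1$-sub-Gaussian, the first by Jensen's inequality.

By Lemma~\ref{lem:4}, we may assume that \eqref{eq:i}--\eqref{eq:iii} hold at $c=\hat X^\circ$. The same Gaussian arguments, under the true law, let us assume \eqref{eq:i} and \eqref{eq:ii} with $X$ in place of $c$. All the vectors involved have norm $O(\sqrt K)$, and $\sqrt{t/\tau}=\varepsilon\sqrt K$. Subtracting the two versions of \eqref{eq:ii}, and using \eqref{eq:iii}, gives
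\[
\langle c-X,Y-m\rangle=O(\varepsilon K),\qquad\langle X-m,c-m\rangle=O(\varepsilon K).
\]
By \eqref{eq:i}, both $\|Y-c\|^2$ and $\|Y-X\|^2$ equal $K+O(\varepsilon K)$. Therefore
\[
\|c-m\|^2-\|X-m\|^2=\|Y-c\|^2-\|Y-X\|^2+2\langle c-X,Y-m\rangle=O(\varepsilon K).
\]
Expanding around $m$ gives $\|c-X\|^2=2\|X-m\|^2+O(\varepsilon K)$, which proves (b).
\end{proof}

\end{document}
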